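\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\w}{\bm{w}}
\newcommand{\vv}{\bm{v}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\rr}{\bm{r}}
\newcommand{\uu}{\bm{u}}
\newcommand{\pp}{\bm{p}}
\newcommand{\bb}{\bm{b}}
\newcommand{\g}{\bm{g}}
\newcommand{\q}{\bm{q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of the Cubic Convergence Rate\\
for Over-Parameterized Learning of a Single Neuron}
\author{Claude}
\date{Autonomous unpublished manuscript}

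\begin{document}
\maketitle

\begin{abstract}
Suppose $n\ge2$ ReLU neurons are trained from a small random initialization to fit one ReLU neuron, with Gaussian input and square loss. Xu and Du (2023) showed that the loss of gradient descent is $O(T^{-3})$ and that the loss of gradient flow is $\Omega(T^{-3})$. We give a short, self-contained proof of both bounds, under weaker hypotheses and with better dependence on $n$. The interaction between student neurons is convex, so it cannot push two trajectories apart. This lets us replace the alignment and growth phases of the original proof by one comparison with an explicit trajectory. Near the balanced minimum, the distance to each minimizer is non-increasing, which gives both the rate and the balance of the students. For the lower bound, we observe that the convex cone generated by the students' components orthogonal to the teacher can only grow.
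\end{abstract}

\section{Introduction}

Extra neurons often make it easier for gradient descent (GD) to find a global minimum. They can also make the final approach much slower. A single ReLU student learns a single ReLU teacher at an exponential rate \citep{YS20}, but \citet{XD23} proved that with two or more students the rate drops to $\Theta(T^{-3})$. Much of their 44-page paper is spent controlling the angles and relative lengths of the interacting students. Our shorter proof is based on the following observation:
\begin{center}
\emph{The interaction between student neurons has a favorable sign in both bounds.}
\end{center}

Let $\vv\in\mathbf{R}^d$ be a nonzero teacher neuron, let $\w=(\w_1,\ldots,\w_n)\in\mathbf{R}^{nd}$ collect the student neurons, and write $[y]_+=\max\{y,0\}$. The loss is
\begin{equation*}
L(\w)=\frac12\,\E_{\x\sim\mathcal N(\bm 0,I)}\left[\Big(\sum_{i=1}^n[\w_i^\top\x]_+-[\vv^\top\x]_+\Big)^2\right].
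\end{equation*}
The students start at independent points $\w_i(0)\sim\mathcal N(\bm0,\sigma^2I)$. They follow either GD, $\w(t+1)=\w(t)-\eta\nabla L(\w(t))$, or gradient flow, $\dot\w=-\nabla L(\w)$. We prove the two main theorems of \citet{XD23} in the following form.

\begin{theorem}[Global Convergence, Informal]\label{inf-upper}
Let $d=\Omega(\log(n/\delta))$, and let $\sigma\sqrt d/\|\vv\|$ and $\eta$ be at most a fixed inverse polynomial in $n$. With probability at least $1-\delta$, after $O(\frac{\log n}{n\eta})+T$ steps of GD the loss is $O\big(\|\vv\|^2n^{-1}(\eta T)^{-3}\big)$, for every $T\ge1$.
\end{theorem}

\begin{theorem}[Convergence Rate Lower Bound, Informal]\label{inf-lower}
Let $n\ge2$, with $d$ and $\sigma$ as above. With probability at least $1-\delta$, gradient flow satisfies $L(\w(t))\ge(\Gamma_1t+\Gamma_2)^{-3}$ for all $t\ge0$, where $\Gamma_1,\Gamma_2>0$ are independent of $t$.
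\end{theorem}

The formal versions are Theorems \ref{upper} and \ref{lower}. They relate to the original work as follows.

\noindent$\bullet$ The proofs are complete and use no lemma of \citet{XD23}. From the literature we take only the closed form of the gradient, two tail bounds, and textbook facts about gradient descent and differential equations.

\noindent$\bullet$ The formal theorems imply the original ones. The conditions on $d$ and the waiting times have the same order. The other quantities are compared below for $\|\vv\|=1$, with $\kappa$ the initial angle from Definition \ref{nondeg}. In the original hypotheses, $O(\cdot)$ hides a sufficiently small constant.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
 & \citet{XD23} & This paper\\
\hline
Initialization scale $\sigma\sqrt d$ & $O(n^{-4226})$ & $\le\frac12(8n)^{-24}$\\
Step size $\eta$ & $O(\sigma^2d\,n^{-169})$ & $\le(8n)^{-48}$\\
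Upper bound on $L$ & $O(n^4(\eta T)^{-3})$ & $O(n^{-1}(\eta T)^{-3})$\\
Slope in the bound on $L^{-1/3}$ & $O(n^{17/3}\kappa^{-2})$ & $O(n^{5/3}\kappa^{-2})$\\
\hline
\end{tabular}
\end{center}

\subsection{Related Works}

For one student, convergence was established by \citet{Tian17}, \citet{Sol17} and \citet{YS20}, among others. For several students, \citet{ZGJ21} developed a local theory in a modified architecture, by bounding the correlation between the gradient and the direction to a minimizer. \citet{XD23} adapted this idea to the present loss and added a global analysis and the lower bound. Theirs is the only previous proof of both theorems that we know of.

Later work has mostly changed the model or the algorithm. \citet{ZLC25} extended the $O(T^{-3})$ bound to several teachers, again with three phases. \citet{DDJ24} used cubic growth of the loss to accelerate local convergence for $n=2$ with adaptive step sizes. \citet{LLWW26} studied two students and two teachers, and \citet{TPIHM26} gave an analysis by alignment and growth for a linear teacher.

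Our general tools are known. Comparing two trajectories through a one-sided Lipschitz bound is standard in numerical analysis \citep{HNW93}, and reference trajectories for ReLU networks with small initialization appear in \citet{CEL23}. The local argument is the classical one of decreasing distances to minimizers (Fej\'er monotonicity). It rests on an inequality of the kind called weak quasi-convexity by \citet{HMR18}; see also the aiming condition of \citet{LDBDM23}. That a competitive system preserves positivity backward in time is a basic fact about monotone dynamical systems \citep{Smith95}.

\noindent\textbf{Paper Organization.}
Section \ref{sec-overview} explains the simplifications and identifies the steps we inherit. Section \ref{sec-prelim} collects notation and elementary estimates. Sections \ref{sec-upper} and \ref{sec-lower} prove the upper and lower bounds.

\section{Technical Overview}\label{sec-overview}

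\noindent\textbf{One Comparison Instead of Two Phases.}
The original proof first aligns the students with $\vv$. It then shows that they stay aligned and balanced while they grow. We instead compare $\w$ with a trajectory on which every student equals $a\vv$, where $\dot a=(1-na)/2$ and $a(0)=\epsilon$ is small. The student--student part of $L$ is convex, so it can be dropped from the comparison. The teacher part increases the distance between the two trajectories at relative rate at most $3/(8a)$, whereas $a$ initially grows at relative rate about $1/(2a)$. Up to powers of $n$, the distance is therefore at most $\epsilon(a/\epsilon)^{3/4}\le\epsilon^{1/4}$. This brings GD close to the balanced minimum $(\vv/n,\ldots,\vv/n)$.

\noindent\textbf{Distances Instead of Path Length.}
The loss is not smooth where a student vanishes. \citet{XD23} avoid such points by proving a gradient lower bound and using it to bound the length of the trajectory. We keep their starting inequality $\langle\nabla L,\w-\w^*\rangle\ge L$, whose proof follows \citet{ZGJ21}, but use it directly to show that $\|\w-\w^*\|$ does not increase. The balanced choice of $\w^*$ keeps the students away from zero. The nearest choice gives the rate.

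\noindent\textbf{A Growing Cone.}
Let $\z_i$ be the component of $\w_i$ orthogonal to $\vv$. As in \citet{XD23}, the lower bound holds because the differences $\z_i-\z_j$ move at a speed quadratic in the angles. The difficulty is to show that these differences remain comparable to the $\z_i$ themselves. The original proof differentiates the largest angle between the $\z_i$, with separate arguments for times when some or all of them vanish. We use only that the $\z_i$ solve a linear system with nonpositive off-diagonal coefficients. Each $\z_i(0)$ is then a nonnegative combination of the $\z_j(t)$, so the latter can never fit in a narrow cone.

\section{Preliminaries}\label{sec-prelim}

\noindent\textbf{Notations.}
Multiplying $\w$ and $\vv$ by $c>0$ multiplies $L$ by $c^2$ and commutes with both dynamics, with the same $\eta$. We therefore take $\|\vv\|=1$, except in the statements of Theorems \ref{upper} and \ref{lower}. Norms are Euclidean, $\overline\pp=\pp/\|\pp\|$, and $\E$ is over $\x\sim\mathcal N(\bm0,I)$. We write $\nabla_i=\partial L/\partial\w_i$. The angle between $\w_i$ and $\vv$ is $\theta_i$, and the angle between $\w_i$ and $\w_j$ is $\theta_{ij}$.

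\noindent\textbf{Special Notations.}
Put
\[
R(\x)=\sum_i[\w_i^\top\x]_+-[\vv^\top\x]_+,\qquad
\rr=\sum_i\w_i-\vv,\qquad
\z_i=\w_i-\langle\w_i,\vv\rangle\vv,
\]
and fix the constants
\[
\rho=(4n)^{-3},\qquad \epsilon=(8n)^{-24}=2^{-24}\rho^8,\qquad \tau=\frac2n\ln\frac4\rho .
\]
The loss vanishes on the simplex $\M=\{(c_1\vv,\ldots,c_n\vv):c_i\ge0,\ \sum_ic_i=1\}$. Let $\w^\circ=(\vv/n,\ldots,\vv/n)\in\M$, and let $\B$ be the closed ball of radius $\rho$ about $\w^\circ$. Every $\w\in\B$ satisfies
\begin{equation}\label{ball}
\frac1{2n}\le\|\w_i\|\le\frac2n,\qquad \theta_i<\frac\pi2,\qquad \sin\theta_i\le n\rho,\qquad \|\rr\|\le n\rho .
\end{equation}

\noindent\textbf{Closed Form of the Gradient.}
We use the following standard formulas \citep{Tian17,SS18}. For nonzero $\pp,\bb$ at angle $\theta$,
\begin{equation}\label{g}
\g(\pp,\bb):=\E\big[[\bb^\top\x]_+\one\{\pp^\top\x\ge0\}\x\big]
=\frac{(\pi-\theta)\bb+\|\bb\|\sin\theta\;\overline\pp}{2\pi}.
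\end{equation}
In particular $\|\g(\pp,\bb)\|\le\|\bb\|/2$. Where all students are nonzero, $L$ is differentiable and
\begin{equation}\label{grad}
\nabla_i=\E\big[R(\x)\one\{\w_i^\top\x\ge0\}\x\big]=\sum_j\g(\w_i,\w_j)-\g(\w_i,\vv).
\end{equation}
Since $\E[[\bb^\top\x]_+\x]=\bb/2$, the integral over the other half-space is
\begin{equation}\label{q}
\q(\pp,\bb):=\E\big[[\bb^\top\x]_+\one\{\pp^\top\x<0\}\x\big]
=\frac\bb2-\g(\pp,\bb)=\frac{\|\bb\|}{2\pi}\big(\theta\,\overline\bb-\sin\theta\;\overline\pp\big).
\end{equation}

\begin{lemma}[Basic Estimates]\label{basic}
Suppose all students are nonzero.
\begin{enumerate}
\item[(a)] $\|\q(\pp,\bb)\|\le\|\bb\|(1-\cos\theta)/\pi$.
\item[(b)] $\|\nabla_i\|^2\le L$ and $\|\rr\|^2\le8L$.
\item[(c)] $\sum_i\|\w_i\|^2\sin^3\theta_i\le6\pi L$. Hence $\sum_i\|\z_i\|^3\le12\pi L/n$ on $\B$.
\item[(d)] For $0<m\le1\le M$, the map $\nabla L$ is $4n^{3/2}(M/m)$-Lipschitz on the set where all $\|\w_i\|\in[m,M]$. Hence it is $16n^{5/2}$-Lipschitz on $\B$.
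\end{enumerate}
\end{lemma}

\begin{proof}
(a) Identify a plane containing $\pp,\bb$ with $\mathbf C$, so that $\overline\bb=1$ and $\overline\pp=e^{\mathrm i\theta}$. The function $\theta-e^{\mathrm i\theta}\sin\theta$ vanishes at $0$. Its derivative $1-e^{2\mathrm i\theta}$ has modulus $2\sin\theta$, so the function has modulus at most $2(1-\cos\theta)$.

(b) For a unit vector $\pp$, the symmetry $\x\mapsto-\x$ gives $\E[\one\{\w_i^\top\x\ge0\}(\pp^\top\x)^2]=1/2$. As $\E[R^2]=2L$, Cauchy--Schwarz in \eqref{grad} gives $\langle\nabla_i,\pp\rangle^2\le L$. Likewise $\rr/2=\E[R(\x)\x]$ gives $\langle\rr/2,\pp\rangle^2\le2L$.

(c) Following \citet{XD23}, we look at inputs on which the teacher is inactive. There $R^2\ge\sum_i[\w_i^\top\x]_+^2$, so
\[
2L\ge\sum_i\langle\w_i,\q(\vv,\w_i)\rangle=\frac1{2\pi}\sum_i\|\w_i\|^2(\theta_i-\sin\theta_i\cos\theta_i).
\]
Now use $\theta-\sin\theta\cos\theta=\int_0^\theta2\sin^2s\,ds\ge\int_0^\theta2\sin^2s\cos s\,ds=\frac23\sin^3\theta$. The second claim follows from $\|\z_i\|=\|\w_i\|\sin\theta_i$ and \eqref{ball}.

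(d) Take $\w,\w'$ in the set and put $\Delta=\|\w-\w'\|/m$. Between these points each $\w_i$ and each $\overline\w_i$ changes by at most $\Delta$. By the triangle inequality on the sphere, each $\theta_i$ and $\theta_{ij}$ changes by at most $\pi\Delta$. By \eqref{g}, each of the $n+1$ terms in \eqref{grad} changes by at most $\frac{3\pi+2}{2\pi}M\Delta\le2M\Delta$. So each $\nabla_i$ changes by at most $4nM\Delta$.
\end{proof}

\section{Proof: Global Convergence}\label{sec-upper}

\subsection{Initialization}

\begin{lemma}\label{init-lemma}
Let $\delta\in(0,1)$, $d\ge72\ln(2n/\delta)$ and $0<\sigma\sqrt d\le\epsilon/2$. With probability at least $1-\delta$,
\begin{equation}\label{init}
0<\|\w_i(0)\|\le\epsilon\quad\text{and}\quad\cos\theta_i(0)>-\tfrac16\qquad\text{for all }i.
\end{equation}
\end{lemma}

\begin{proof}
The Chernoff bound for a $\chi^2$ variable gives $\Pr[\|\w_i(0)\|>2\sigma\sqrt d]\le(4e^{-3})^{d/2}\le e^{-d/2}$. For $0\le s<1$, the cap $\{\pp:\langle\pp,\vv\rangle\le-s\}$ of the unit sphere has normalized measure at most $e^{-ds^2/2}$ \citep[Lemma 2.2]{Ball97}. With $s=1/6$, the total failure probability is at most $2ne^{-d/72}\le\delta$.
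\end{proof}

\subsection{Phase 1}

In the first phase GD travels from its initialization to $\B$.

\begin{theorem}[Phase 1]\label{phase1}
Assume \eqref{init} and $0<\eta\le\epsilon^2$. Then $\w(T_1)\in\B$ for some $T_1\le\tau/\eta$ depending only on $n$ and $\eta$. For $t\le T_1$ we have $\sum_i\|\w_i(t)\|\le2$ and $\min_i\|\w_i(t)\|\ge m_0$, where $m_0\in(0,\epsilon]$ depends on the initialization but not on $\eta$.
\end{theorem}

The main step is a one-sided Lipschitz bound.

\begin{lemma}[Comparison]\label{compare}
Let $\uu=(a\vv,\ldots,a\vv)$ with $a>0$. If $\w_i\ne\bm0$ and $\cos\theta_i>-1/6$ for all $i$, then
\[
\langle\nabla L(\w)-\nabla L(\uu),\w-\uu\rangle\ge-\frac3{8a}\|\w-\uu\|^2 .
\]
\end{lemma}

\begin{proof}
The function $F(\w)=\frac12\E[(\sum_i[\w_i^\top\x]_+)^2]$ is convex, because the square of a nonnegative convex function is convex. Thus $\langle\nabla F(\w)-\nabla F(\uu),\w-\uu\rangle\ge0$. By \eqref{grad} and \eqref{q}, $\nabla_i=\partial F/\partial\w_i-\vv/2+\q(\w_i,\vv)$, and $\q(a\vv,\vv)=\bm0$. Lemma \ref{basic}(a) now gives
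\[
\langle\nabla L(\w)-\nabla L(\uu),\w-\uu\rangle\ge-\frac1\pi\sum_i(1-\cos\theta_i)\|\w_i-a\vv\|.
\]
If $\theta_i\le\pi/2$, then $\|\w_i-a\vv\|\ge a\sin\theta_i\ge a(1-\cos\theta_i)$. Otherwise $\|\w_i-a\vv\|\ge a\ge\frac67a(1-\cos\theta_i)$. The claim follows since $\frac7{6\pi}<\frac38$.
\end{proof}

To maintain the hypothesis of Lemma \ref{compare}, we write it as $\ell(\w_i)>0$, where
\[
\ell(\pp)=\langle\pp,\vv\rangle+\tfrac16\|\pp\|.
\]

\begin{lemma}[Small Students]\label{small}
If $\sum_j\|\w_j\|\le1/4$ and $\ell(\w_j)>0$ for all $j$, then $\ell(\w_i-\eta\nabla_i)\ge\ell(\w_i)$ for all $i$ and all $\eta>0$.
\end{lemma}

\begin{proof}
Since $\ell$ is convex, it suffices to show $\langle\nabla\ell(\w_i),\nabla_i\rangle\le0$, where $\nabla\ell(\w_i)=\vv+\overline\w_i/6$. The student terms in \eqref{grad} contribute at most $\frac76\cdot\frac12\sum_j\|\w_j\|\le\frac7{48}$. Since $\cos\theta_i>-1/6$ and hence $\theta_i<2\pi/3$, the teacher term satisfies
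\[
\langle\nabla\ell(\w_i),\g(\w_i,\vv)\rangle
=\frac{(\pi-\theta_i)(1+\frac16\cos\theta_i)+\sin\theta_i(\cos\theta_i+\frac16)}{2\pi}
\ge\frac16\cdot\frac{35}{36}>\frac7{48}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase1}]
\textbf{The reference trajectory.}
By \eqref{grad}, GD started at $(\epsilon\vv,\ldots,\epsilon\vv)$ is $\uu(t)=(a_t\vv,\ldots,a_t\vv)$, where
\[
a_0=\epsilon,\qquad a_{t+1}=a_t+\tfrac\eta2(1-na_t).
\]
With $\beta_t=(1-n\eta/2)^t$ we have $1-na_t=(1-n\epsilon)\beta_t$, so $a_t$ increases to $1/n$. Let $T_1$ be the first $t$ with $\beta_t\le\rho/2$. Then $\|\uu(T_1)-\w^\circ\|\le\rho/2$. Also $\rho/4\le\beta_{T_1}\le e^{-n\eta T_1/2}$, so $\eta T_1\le\tau$. Multiplying the inequalities $a_{s+1}/a_s\ge(1-\frac{n\eta}2)(1+\frac\eta{2a_s})$ gives
\begin{equation}\label{product}
\prod_{s<t}\Big(1+\frac\eta{2a_s}\Big)\le\frac{a_t}{\epsilon\beta_t}\le\frac4{n\epsilon\rho}\qquad(t\le T_1).
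\end{equation}

\noindent\textbf{The induction.}
Let $e_t=\|\w(t)-\uu(t)\|$ and $\ell_0=\min_i\ell(\w_i(0))\in(0,\frac76\epsilon]$. We claim that for $t\le T_1$,
\begin{equation}\label{induction}
e_t\le\rho/2\qquad\text{and}\qquad\min_i\ell(\w_i(t))\ge\ell_0 .
\end{equation}
The first inequality implies
\begin{equation}\label{mass}
\sum_i\|\w_i(t)\|\le na_t+\tfrac18\le2,
\end{equation}
and the second implies $\|\w_i(t)\|\ge m_0:=\frac67\ell_0$. So the claim proves the theorem.

It holds at $t=0$ because $e_0^2\le4n\epsilon^2$. Suppose it holds up to time $t<T_1$. For $s\le t$, \eqref{grad} and \eqref{mass} bound each block of $\nabla L(\w(s))$ by $3/2$ in norm, and each block of $\nabla L(\uu(s))$ has norm at most $1/2$. Expanding the square and applying Lemma \ref{compare} and Bernoulli's inequality, we get
\[
e_{s+1}^2\le\Big(1+\frac{3\eta}{4a_s}\Big)e_s^2+4n\eta^2
\le\Big(1+\frac\eta{2a_s}\Big)^{3/2}e_s^2+4n\eta^2 .
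\]
Iterate this, using \eqref{product} and $\eta^2T_1\le\epsilon^2\tau$. Since $1+\tau\le1+4\ln(2/\sqrt\rho)\le8/\sqrt\rho$,
\[
e_{t+1}^2\le\Big(\frac4{n\epsilon\rho}\Big)^{3/2}4n\epsilon^2(1+\tau)
\le\frac{256\sqrt\epsilon}{\rho^2}=\frac{\rho^2}{16}.
\]
This gives the first half of \eqref{induction} at time $t+1$. If $a_t\le\frac1{8n}$, the second half follows from \eqref{mass} and Lemma \ref{small}. Otherwise
\[
\ell(\w_i(t+1))\ge\langle\w_i(t+1),\vv\rangle\ge a_{t+1}-\frac\rho2\ge\frac1{16n}\ge\ell_0.\qedhere
\]
\end{proof}

\subsection{Phase 2}

\begin{theorem}[Phase 2]\label{phase2}
Suppose $\w(T_1)\in\B$ and $0<\eta\le1/(16n^{5/2})$. Then GD stays in $\B$ from time $T_1$ on, converges to a point of $\M$, and satisfies
\[
L(\w(T_1+T))\le\frac{2^{17}}{n(\eta T)^3}\qquad(T\ge1).
\]
\end{theorem}

We need two properties of the loss on $\B$. The first is a form of the gradient projection bound of \citet{ZGJ21} and \citet{XD23}.

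\begin{lemma}[Local Geometry]\label{local}
For all $\w\in\B$ and all $\w^*\in\M$,
\[
\langle\nabla L(\w),\w-\w^*\rangle\ \ge\ L(\w)\ \ge\ \frac{\sqrt n}{64}\dist(\w,\M)^3 .
\]
\end{lemma}

\begin{proof}
\textbf{First inequality.}
Write $\w_i^*=c_i\vv$ and $\psi_i(\x)=[\vv^\top\x]_+-\one\{\w_i^\top\x\ge0\}\vv^\top\x$. By \eqref{grad} and $\sum_ic_i=1$,
\[
\langle\nabla L(\w),\w-\w^*\rangle=2L+\sum_ic_i\,\E[R\psi_i],
\]
so it suffices to show $\E[R\psi_i]\ge-L$. Because $[y]_+\ge\xi y$ for $\xi\in\{0,1\}$, we have $\psi_i\ge0$ and $R(\x)\ge\one\{\vv^\top\x\ge0\}\rr^\top\x$. Therefore, by Lemma \ref{basic}(a) and $\theta_i<\pi/2$,
\[
\E[R\psi_i]\ge\E\big[\rr^\top\x\,[\vv^\top\x]_+\one\{\w_i^\top\x<0\}\big]
=\langle\rr,\q(\w_i,\vv)\rangle\ge-\frac1\pi\|\rr\|\sin^2\theta_i .
\]
Lemma \ref{basic}(c) and \eqref{ball} give $\sin^4\theta_i\le n\rho\cdot24\pi n^2L=\frac{3\pi}8L$. With $\|\rr\|^2\le8L$, we conclude that $\E[R\psi_i]\ge-\sqrt{3/\pi}\,L\ge-L$.

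\noindent\textbf{Second inequality.}
The numbers $c_i=\langle\w_i,\vv\rangle-\langle\rr,\vv\rangle/n$ sum to $1$ and are at least $1/n-2\rho>0$, so they define a point of $\M$. By H\"older's inequality, $\|\rr\|\le1$, and Lemma \ref{basic}(b,c),
\[
\dist(\w,\M)^2\le\sum_i\|\z_i\|^2+\frac{\|\rr\|^2}n
\le n^{1/3}\Big(\frac{12\pi L}n\Big)^{2/3}+\frac{(8L)^{2/3}}n
\le\frac{16L^{2/3}}{n^{1/3}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{phase2}]
Shift time so that $T_1=0$, and write $L_t=L(\w(t))$ and $D_t=\dist(\w(t),\M)$. If $\w(t)\in\B$, then Lemma \ref{local}, $\|\nabla L\|^2\le nL$ and $n\eta\le1$ give
\begin{equation}\label{fejer}
\|\w(t+1)-\w^*\|^2\le\|\w(t)-\w^*\|^2-\eta L_t\qquad\text{for every }\w^*\in\M.
\end{equation}

Taking $\w^*=\w^\circ$ shows that GD never leaves $\B$. On this convex set $\nabla L$ is $(1/\eta)$-Lipschitz by Lemma \ref{basic}(d), so $L_{t+1}\le L_t-\frac\eta2\|\nabla L(\w(t))\|^2\le L_t$.

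Taking $\w^*$ nearest to $\w(t)$ gives
\[
D_{t+1}^2\le D_t^2-\eta L_t\le D_t^2\Big(1-\frac{\eta\sqrt n}{64}D_t\Big).
\]
Since $(1-y)^{-1/2}\ge1+y/2$ for $0\le y<1$, we get $1/D_{t+1}\ge1/D_t+\eta\sqrt n/128$ whenever $D_{t+1}>0$. Hence $D_k\le128/(\sqrt n\,\eta k)$ for $k\ge1$. With $k=\lceil T/2\rceil$,
\[
\frac{\eta T}2L_T\le\sum_{t=k}^T\eta L_t\le D_k^2\le\frac{2^{16}}{n(\eta T)^2}.
\]
Finally, the iterates have a limit point in $\M$, and by \eqref{fejer} they converge to it.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Global Convergence]\label{upper}
Let $\delta\in(0,1)$ and suppose
\[
d\ge72\ln\frac{2n}\delta,\qquad 0<\sigma\sqrt d\le\tfrac12(8n)^{-24}\|\vv\|,\qquad 0<\eta\le(8n)^{-48}.
\]
There is an integer $T_1\le\frac{2\ln(256n^3)}{n\eta}$ such that, with probability at least $1-\delta$, GD is well defined, converges to a global minimum, and satisfies
\[
L(\w(T_1+T))\le\frac{2^{17}\|\vv\|^2}{n(\eta T)^3}\qquad\text{for all }T\ge1 .
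\]
\end{theorem}

\begin{proof}
Rescale to $\|\vv\|=1$ and apply Lemma \ref{init-lemma}, Theorem \ref{phase1} and Theorem \ref{phase2}.
\end{proof}

The estimates are uniform in $\eta$, so they pass to gradient flow.

\begin{corollary}\label{flow}
Under \eqref{init}, gradient flow exists for all $t\ge0$ and no student ever vanishes. For $t\ge\tau$ we have $\w(t)\in\B$ and $n(t-\tau)^3L(\w(t))\le2^{17}$.
\end{corollary}

\begin{proof}
By Lemma \ref{basic}(d), $\nabla L$ is locally Lipschitz on the open set where all students are nonzero. The flow thus has a unique maximal solution in this set. By convergence of Euler's method \citep[Section I.7]{HNW93}, its value at time $t$ is the limit of GD iterate number $\lceil t/\eta\rceil$ as $\eta\to0$. By Theorems \ref{phase1} and \ref{phase2}, all these iterates lie in the compact set where $m_0\le\|\w_i\|\le2$ for every $i$. So does the solution, which therefore exists for all time. The last two claims follow by taking limits in Theorem \ref{phase2}, since $\eta T_1\le\tau$.
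\end{proof}

\section{Proof: Convergence Rate Lower Bound}\label{sec-lower}

We now let $n\ge2$ and consider gradient flow.

\subsection{Non-degeneracy}

Some initializations must be excluded. If every student equals $a\vv$ with $a>0$, for example, then $L=(1-na)^2/4$ decays like $e^{-nt}$. We use the same condition as \citet{XD23}.

\begin{definition}[Non-degeneracy]\label{nondeg}
An initialization is \emph{non-degenerate} if $\z_1(0),\ldots,\z_n(0)$ are nonzero and the largest angle $\kappa\in[0,\pi]$ between two of them is positive.
\end{definition}

For $d\ge3$, a Gaussian initialization has this property almost surely.

\begin{theorem}[Convergence Rate Lower Bound]\label{lower}
Let $n\ge2$, and let $\delta,d,\sigma$ be as in Theorem \ref{upper}. With probability at least $1-\delta$, the initialization is non-degenerate and gradient flow satisfies
\[
L(\w(t))^{-1/3}\le\frac{880\,n^{5/3}}{\kappa^2\|\vv\|^{2/3}}(t-\tau)+\gamma
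\qquad\text{for all }t\ge\tau=\frac{2\ln(256n^3)}n,
\]
where $\gamma\in(0,\infty)$ is independent of $t$.
\end{theorem}

Theorem \ref{inf-lower} follows, because $L(\w(t))\ge L(\w(t+\tau))$ for all $t\ge0$.

\subsection{Proof}

Assume \eqref{init} and non-degeneracy. Projecting \eqref{grad} onto $\vv^\perp$ gives $\dot\z_i=-\sum_jA_{ij}(t)\z_j$, where
\begin{equation}\label{A}
A_{ij}=\frac{\pi-\theta_{ij}}{2\pi}\ge0\quad(j\ne i),\qquad
A_{ii}=\frac12+\frac{\sum_j\|\w_j\|\sin\theta_{ij}-\sin\theta_i}{2\pi\|\w_i\|}.
\end{equation}
These coefficients are continuous in $t$ by Corollary \ref{flow}. Our potential is the diameter
\[
S(t)=\max_{i,j}\|\z_i(t)-\z_j(t)\|,
\]
a variant of the sum of pairwise distances used by \citet{XD23}.

\begin{lemma}[Growing Cone]\label{cone}
For every $t\ge0$, each $\z_i(0)$ is a nonnegative linear combination of $\z_1(t),\ldots,\z_n(t)$. Consequently,
\[
S(t)\ge\frac\kappa\pi\max_k\|\z_k(t)\|>0 .
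\]
\end{lemma}

\begin{proof}
Fix $t$ and choose $\mu$ so that $A(s)+\mu I$ has nonnegative entries for all $s\in[0,t]$. The vectors $\y_i(s)=e^{\mu s}\z_i(t-s)$ solve
\[
\y_i'(s)=\sum_j\big(A(t-s)+\mu I\big)_{ij}\,\y_j(s).
\]
All Picard iterates for the fundamental matrix of this linear system have nonnegative entries, and hence so does their limit. Thus $\y_i(t)=e^{\mu t}\z_i(0)$ is a nonnegative combination of the vectors $\y_j(0)=\z_j(t)$.

In particular, a longest vector $\z_k(t)$ is nonzero. If $S(t)\ge\|\z_k(t)\|$, we are done. Otherwise all $\z_j(t)$ lie in the circular cone with axis $\z_k(t)$ and half-angle $\alpha=\arcsin(S(t)/\|\z_k(t)\|)<\pi/2$. This cone is convex, so it contains every $\z_i(0)$. Hence $\kappa\le2\alpha$, and $S(t)/\|\z_k(t)\|\ge\sin(\kappa/2)\ge\kappa/\pi$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
Rescale to $\|\vv\|=1$. By Lemma \ref{init-lemma}, the assumptions of this subsection hold with probability at least $1-\delta$. Let $t\ge\tau$, so that $\w(t)\in\B$, and put $\theta=\max_i\theta_i<\pi/2$. By \eqref{grad} and \eqref{q},
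\[
\nabla_i-\frac\rr2=\q(\w_i,\vv)-\sum_j\q(\w_i,\w_j).
\]
We have $1-\cos\theta_i\le\sin^2\theta$, $1-\cos\theta_{ij}\le1-\cos2\theta=2\sin^2\theta$, and $\sum_j\|\w_j\|\le2$. So Lemma \ref{basic}(a) gives $\|\nabla_i-\rr/2\|\le\frac5\pi\sin^2\theta$. By \eqref{ball} and Lemma \ref{cone}, $\sin\theta\le2n\max_k\|\z_k\|\le2\pi nS/\kappa$. The term $\rr/2$ is common to all students, so
\begin{equation}\label{speed}
\|\nabla_i-\nabla_j\|\le KS^2,\qquad K:=\frac{40\pi n^2}{\kappa^2}.
\end{equation}
The same bound holds for the projection $\dot\z_i-\dot\z_j$. As $S$ is positive and locally Lipschitz, $|\dot S|\le KS^2$ almost everywhere, and therefore
\[
\frac1{S(t)}\le K(t-\tau)+\frac1{S(\tau)}.
\]
Some $\z_i$ has norm at least $S/2$, so Lemma \ref{basic}(c) gives $L\ge nS^3/(96\pi)\ge n(S/7)^3$. Since $280\pi<880$, the theorem holds with $\gamma=7n^{-1/3}/S(\tau)$.
\end{proof}

\begin{remark}
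The argument also gives a lower bound for GD. Assume \eqref{init}, non-degeneracy, and $\eta\le\min\{\epsilon^2,m_0,\kappa^2/8\}$. A GD step acts on $(\z_1,\ldots,\z_n)$ by the matrix $I-\eta A$. By \eqref{A} and Theorems \ref{phase1} and \ref{phase2}, the row sums of $A$ are at most $\frac n2+\frac1{\pi m_0}<\frac1\eta$. So $I-\eta A$ has positive row sums and nonpositive off-diagonal entries, and such a matrix has an entrywise nonnegative inverse. Hence Lemma \ref{cone} holds for GD, and \eqref{speed} gives $S(t+1)\ge S(t)(1-\eta KS(t))$ for $t\ge T_1$. Here $\eta KS(t)\le2\eta K\rho\le1/2$, so $1/S(t+1)\le1/S(t)+2\eta K$. Thus $L(\w(t))=\Theta(t^{-3})$ along GD as $t\to\infty$.
\end{remark}

\end{document}
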